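# Nominal Equational Confluence and Unification: A Rigidity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal narrowing modulo a theory E needs an E-unification algorithm and a terminating rewrite system that is Church–Rosser, that is, confluent and coherent modulo E. We determine when the first-order results on these two requirements extend to terms with binders. We treat every finite set E of linear first-order identities that has finite congruence classes and a finitary first-order unification algorithm. The answer depends on whether E is *rigid*, meaning that no linear term is E-equal to a nontrivial permutation of itself. If E is rigid, finite complete sets of nominal E-unifiers are computable, and the Church–Rosser property is decidable for closed E-terminating systems. If E is not rigid, then over a suitable finite signature nominal E-unification is not finitary, and confluence of closed, coherent, E-terminating systems is undecidable. In particular, termination does not make confluence of nominal rewriting decidable modulo commutativity (C) or associativity-commutativity (AC), and adding an unused symbol can destroy confluence. For C and AC we also prove that the Church–Rosser property of closed E-terminating systems is decidable whenever the signature contains an unused unary symbol.

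## 1 Introduction

Nominal terms represent syntax with binders by means of atoms, permutations and freshness constraints. Without equational axioms they behave much like first-order terms. Solvable unification problems have most general solutions [20], and confluence of terminating closed systems can be checked on critical pairs [8, 17].

Ayala-Rincón, Fernández, Nantes-Sobrinho and Santaguida [3] introduced nominal rewriting and narrowing modulo a theory E. Their Lifting Theorem, and the unification procedure built on it [10], assume a nominal E-unification algorithm and an E-terminating system that is E-confluent and E-coherent. This leaves two questions. For which theories does a finitary algorithm exist? And can confluence and coherence be checked?

For first-order terms, Jouannaud and Kirchner [13] reduced the second question to the first. If E has finite classes and a finitary unification algorithm, the Church–Rosser property of E-terminating systems is decidable. This covers C and AC.

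With binders, C-unification is not finitary, because of fixed-point equations such as $X\approx(a\ b)\cdot X$ [1]. Keeping these equations as constraints gives finite descriptions of the solutions, both for nominal C-unification [2] and for AC-unification of higher-order patterns [5, 16]. Critical pairs modulo equations have been studied for patterns [6] and for nominal terms [11]. A finite description of infinitely many critical pairs, however, does not tell us whether all of them are joinable.

We show that no algorithm can tell. A term that is fixed by $(a\ b)$, and for which $a$ is not fresh, must contain a commutative symbol. That symbol can lie at any depth, and rewrite rules can use the depth as a clock. Clocks of this kind are familiar from the undecidability of ground confluence [14]. Here they act on terms with variables.

Commutativity is only one source of this behaviour. The dividing line is *rigidity*, a notion that Szawiel and Zawadowski introduced to characterise polynomial monads [18, 4]. It is related to strong support [19], whose role for fixed-point constraints is studied in [7].

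Our contributions are the following. Call E *admissible* if it is a finite set of linear first-order identities with finite classes and a finitary first-order unification algorithm. Rewriting may use fresh atoms, as is usual for closed rules [9].

1. If E is admissible and not rigid, then over a suitable signature confluence is undecidable for closed, E-coherent, E-terminating systems. It is also not preserved by signature extension, unlike in the first-order case [12] (Theorem 3.5).
2. If E is admissible and rigid, its first-order unification algorithm yields a finitary nominal one (Theorem 4.6). The Church–Rosser property of closed E-terminating systems is then decidable (Theorem 5.3). Together with item 1, this gives a dichotomy for all admissible theories (Theorem 5.4).
3. For C, AC and their disjoint unions with rigid admissible theories, the Church–Rosser property of closed E-terminating systems is decidable if the signature has an unused unary symbol (Theorem 5.3).

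**Organisation.** Section 2 fixes the definitions. Section 3 proves the negative results. Section 4 treats unification, and Section 5 gives the decision procedure and the dichotomy. Section 6 lists open questions.

## 2 Preliminaries

We follow [3, 8], and write $\equiv$ for syntactic identity.

**Syntax.** Terms over a finite signature $\Sigma$ are given by
$$t ::= a \mid \pi\cdot X \mid [a]t \mid f(t_1,\dots,t_n).$$
Here $a$ is an atom, $X$ is a variable, and $\pi$ is a permutation moving finitely many atoms. The term $\pi\cdot X$ is a *suspension* and has size 1. Permutations act on terms and accumulate in suspensions. Substitution may capture atoms, and $(\pi\cdot X)\theta=\pi\cdot(X\theta)$. We write $C[t]$ for a term with a distinguished subterm $t$.

**Constraints and judgements.** A *context* $\Delta$ is a possibly infinite set of constraints $a\#X$. It determines *supports*:
$$\mathrm{supp}(a)=\{a\},\qquad \mathrm{supp}(\pi\cdot X)=\{\pi(a): a\#X\notin\Delta\},$$
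$$\mathrm{supp}([a]t)=\mathrm{supp}(t)\setminus\{a\},\qquad \mathrm{supp}(f(\bar t))=\textstyle\bigcup_i\mathrm{supp}(t_i).$$
The judgement $\Delta\vdash a\#t$ means $a\notin\mathrm{supp}(t)$. We omit $\Delta$ when it is fixed.

The relation $\approx_\alpha$ is defined structurally, with two special clauses. First, $\pi\cdot X\approx_\alpha\pi'\cdot X$ if $\pi$ and $\pi'$ agree on $\mathrm{supp}(X)$. Second, for $a\ne b$, we have $[a]s\approx_\alpha[b]t$ if $s\approx_\alpha(a\ b)\cdot t$ and $a\#t$. Permutations that agree on $\mathrm{supp}(t)$ give $\alpha$-equal results on $t$.

**Equality modulo a theory.** Let E be a finite set of nontrivial first-order identities, and let $\Sigma_E$ be the set of its symbols. All signatures contain $\Sigma_E$.

**Definition 2.1.** The theory E

- is *linear* if the two sides of each identity have the same variables, each occurring once per side;
- has *finite classes* if each first-order term is E-equal to finitely many terms;
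- is *admissible* if it is linear, has finite classes, and some algorithm computes a finite complete set of unifiers for every finite system of equations between first-order $\Sigma_E$-terms;
- is *rigid* if, for every $\Sigma_E$-term $u$ whose variables are $x_1,\dots,x_n$, each occurring once, and every permutation $\tau$, the equality $u(x_1,\dots,x_n)=_E u(x_{\tau1},\dots,x_{\tau n})$ implies $\tau=id$.

**Example 2.1.** C and AC are admissible and not rigid. A linear theory is rigid whenever both sides of each identity list the variables in the same order. Examples are the homomorphism law $k(x*y)\approx k(x)*k(y)$ and the commutation law $k(k'(x))\approx k'(k(x))$. Each is admissible: once the unary symbols are pushed to the leaves and the remaining skeletons are unified, only difference equations between exponents are left. Associativity is rigid but not admissible.

We write $\leftrightarrow_E$ for one application of an identity, in either direction, anywhere in a nominal term. The equivalence generated by $\leftrightarrow_E$ and $\approx_\alpha$ is written $\approx$. A *class* is a $\approx$-class.

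**Lemma 2.2.** *Let E be linear with finite classes.*

1. *$s\approx t$ iff $s\leftrightarrow_E^*s'\approx_\alpha t$ for some $s'$. The relation $\approx$ is a congruence and is preserved by permutations. Equivalent terms have the same support and the same number of occurrences of each symbol outside $\Sigma_E$. At a root outside $\Sigma_E$, the relation $\approx$ decomposes as $\approx_\alpha$ does.*
2. *Each class consists of finitely many $\alpha$-classes, which can be computed. If $|t|$ is the largest size of a term equivalent to $t$, then $|s|<|t|$ for every proper subterm $s$ of $t$.*
3. *Suppose $E=E_1\cup\dots\cup E_k$ with disjoint signatures. Then the set of classes is the free $E_i$-algebra on the set $L_i$ of classes whose root is not in $\Sigma_{E_i}$.*

*Proof.* A linear first-order pattern that occurs in a term occurs at the same position in every $\alpha$-equal term. E-steps preserve supports and commute with permutations. Hence $\alpha$-steps can be postponed. By finiteness of classes, no side of an identity is a variable, so E-steps do not affect a root outside $\Sigma_E$. This gives (1).

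An E-step acts either on the maximal $\Sigma_E$-prefix of a term or inside one of the subterms below that prefix. By induction, $\leftrightarrow_E^*$-classes are finite. Also, replacing $s$ inside $t$ by a largest equivalent term shows $|s|<|t|$. This gives (2).

For (3), send a term to its maximal $\Sigma_{E_i}$-prefix, with the subterms below it replaced by their classes. Modulo $E_i$, this map is invariant under $\alpha$-steps and E-steps. It is inverse to evaluation. ∎

**Unification.** A *problem* $Pr$ is a finite set of constraints $s\approx t$ and $a\#t$. A *solution* is a pair $(\Delta,\theta)$ with $\Delta\vdash Pr\,\theta$. It is an *instance* of $(\nabla,\mu)$ if some $\rho$ satisfies $\Delta\vdash\nabla\rho$ and $\Delta\vdash X\mu\rho\approx X\theta$ for all variables $X$ of $Pr$. A set of solutions with finite contexts is *complete* if every solution is an instance of one of them. Nominal E-unification is *finitary* if every problem has a finite complete set.

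**Rewriting.** In a rule $\nabla\vdash l\to r$, the context $\nabla$ is finite, $l$ is not a suspension, and all variables occur in $l$. A *variant* of a rule is obtained by renaming its atoms and variables bijectively. A system $R$ is a finite set of rules.

A rule is *closed* [8, 9] if it is an instance, modulo $\approx_\alpha$, of a variant with new atoms and variables. Here one assumes $\nabla$ and that the new atoms are fresh for the old variables. We use two consequences.

- **(U)** If $\Delta\vdash\nabla\theta$, then $\mathrm{supp}(r\theta)\subseteq\mathrm{supp}(l\theta)$.
- **(V)** If $\pi\cdot X$ and $\pi'\cdot X$ occur in $l$ outside all abstractions, then $\nabla\vdash\pi\cdot X\approx_\alpha\pi'\cdot X$.

Property (U) is the uniformity of closed rules [8]. For (V), the corresponding suspensions of the variant permute only new atoms, and these are fresh for $\pi\cdot X$ and $\pi'\cdot X$. So both terms are $\alpha$-equal to the value of the renamed variable.

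The relation $\to_{R,E}$ of [3], written $\to$ here, is defined by
$$\frac{s\equiv C[s']\qquad \Delta\vdash\nabla\theta,\quad s'\approx l\theta,\quad C[r\theta]\approx_\alpha t}{\Delta\vdash s\to t}$$
where $\nabla\vdash l\to r$ is a variant of a rule of $R$. This relation is preserved by permutations. By (U), it does not enlarge supports, and $\alpha$-equal terms have the same reducts. The relation $\to_{R/E}$ is ${\approx}\circ{\to}\circ{\approx}$, and $R$ is *E-terminating* if $\to_{R/E}$ terminates. "Normal" and "reducible" always refer to $\to$.

Closed rewriting may assume that atoms not yet mentioned are fresh. We build this in by rewriting in *saturated* contexts, those in which every variable has finite support.

**Definition 2.3.** $R$ is *E-confluent* if any two $\to^*$-reducts of a term have equivalent $\to^*$-reducts. It is *E-coherent* if $s'\approx s\to t$ implies that $s'\to t'$ for some $t'$ such that $t$ and $t'$ have equivalent $\to^*$-reducts. An E-terminating system is *Church–Rosser over $\Sigma$* if it has both properties on $\Sigma$-terms in all saturated contexts.

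Call a term $t$ *good* if all normal forms of all terms equivalent to $t$ lie in one class, written $N(t)$. Otherwise $t$ is *bad*.

**Lemma 2.4.** *Let E be linear with finite classes, and let $R$ be closed and E-terminating.*

1. *If a good term is reducible, then so is every equivalent term.*
2. *$R$ is Church–Rosser over $\Sigma$ iff all $\Sigma$-terms are good in all saturated contexts.*
3. *Given a term and the finite supports of its variables, one can decide whether it is good.*

*Proof.* (1) If $t\to^+n$ with $n$ normal, and some $t'\approx t$ is normal, then $n\approx t'\approx t$. This contradicts E-termination.

(2) If all terms are good, confluence is immediate and coherence follows from (1). For the converse, use induction along $\to_{R/E}$. Let $s\approx s'$ have normal forms $n$ and $n'$. If either term is normal, both are, by coherence. Otherwise $s\to t\to^*n$, and coherence gives $s'\to t'$ with $t$ and $t'$ joinable modulo $\approx$. By induction, $t'$ has a normal form equivalent to $n$. By confluence, that normal form is equivalent to $n'$.

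(3) Fix a subterm $s'$. Up to permutations fixing $\mathrm{supp}(s')$ pointwise, there are finitely many ways to choose the atoms of a variant. By (U), such permutations do not change the reduct. By Lemma 2.2(2), each variant has finitely many matches up to $\approx_\alpha$, and they are computable. So the reduction trees of all terms equivalent to the given one are finite up to $\approx_\alpha$ and computable. ∎

## 3 Undecidability for Non-rigid Theories

In this section E is linear, has finite classes and is not rigid. Take a term that violates rigidity and replace its variables by distinct atoms. We obtain a term $w_0$ with root in $\Sigma_E$ and a permutation $\pi\neq id$ with $\pi\cdot w_0\approx w_0$. Let $\bar a$ list the atoms moved by $\pi$. All of them lie in $\mathrm{supp}(w_0)$. We write $[\bar a]t$ for the iterated abstraction. Let $\mathsf{tick}\notin\Sigma_E$ be a unary symbol.

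**Lemma 3.1.** *Let $t\approx\pi\cdot t$, and write $t\equiv\mathsf{tick}^k(t')$ with $k$ maximal. If $t'$ is an atom or a suspension, then $\bar a\#t'$.*

*Proof.* Decomposition gives $t'\approx_\alpha\pi\cdot t'$. For an atom or a suspension, this says that $\pi$ fixes $\mathrm{supp}(t')$ pointwise. ∎

**Proposition 3.2.** *Over any signature containing $\mathsf{tick}$, the problem $X\approx\pi\cdot X$ has no finite complete set of solutions.*

*Proof.* Each substitution $X\mapsto\mathsf{tick}^k(w_0)$ is a solution. Suppose it is an instance of a solution $(\nabla,\mu)$, and write $X\mu\equiv\mathsf{tick}^j(t')$ with $j$ maximal. If $t'$ were a suspension, Lemma 3.1 would make $\bar a$ fresh for every instance of $X\mu$, which is false. Hence $j=k$. So each solution covers at most one $k$. ∎

Fix a deterministic two-counter machine whose set of halting initial configurations is $\Sigma^0_1$-complete [15]. Write configurations as $q(\mathsf{suc}^m(0),\mathsf{suc}^n(0))$. Transitions become pairs $c\Rightarrow c'$ of linear patterns with the same variables, such as $q(\mathsf{suc}(Z_1),Z_2)\Rightarrow q'(Z_1,Z_2)$. No two left-hand patterns have a common instance.

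Let $\Sigma$ consist of $\Sigma_E$ and the following new symbols: $\mathsf{tick}$, the symbols of configurations, a constant $\mathsf{ok}$, and binary symbols $P$ and $Q$. For an initial configuration $c_0$, the system $R(c_0)$ is:
$$
\begin{array}{lrll}
(R1)&\vdash&P(Y,Y)\to\mathsf{ok}\\
(R2)&\vdash&P([\bar a]X,\ [\bar a]\pi\cdot X)\to Q([\bar a]X,c_0)\\
(R3)&\vdash&Q([\bar a]\mathsf{tick}(X),c)\to Q([\bar a]X,c')&\text{for each }c\Rightarrow c'\\
(R4)&\bar a\#X\vdash&Q([\bar a]X,Z)\to\mathsf{ok}\\
(R5)&\vdash&Q([\bar a][b]X,Z)\to\mathsf{ok}\\
(R6)&\vdash&Q([\bar a]f(X_1,\dots,X_n),Z)\to\mathsf{ok}&\text{for each }f\in\Sigma\setminus\{\mathsf{tick}\}.
\end{array}
$$

**Example 3.1.** For a commutative symbol $\oplus$, take $w_0=a\oplus b$ and $\pi=(a\ b)$. The left-hand side of (R2) is then $\alpha$-equal to $P([a][b]X,[b][a]X)$. Its overlap with (R1) is the equation that causes infinite branching of narrowing in [3].

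**Lemma 3.3.** *$R(c_0)$ is closed and E-terminating. Moreover,*
$$s'\approx s\to t\quad\text{implies}\quad s'\to t'\approx t\ \text{ for some }t'.\tag{$*$}$$
*In particular, $R(c_0)$ is E-coherent.*

*Proof.* For closedness, let $\gamma$ swap each atom of the rule with its new copy. Send the copy of a variable $X$ to $\gamma\cdot X$ if $X$ occurs under the binders, and to $X$ otherwise.

Give each occurrence of $P$ weight 2, and each occurrence of $Q$ or $\mathsf{tick}$ weight 1. Total weight is invariant under $\approx$ and decreases at each step. This proves E-termination.

Every redex has root $P$ or $Q$, and neither occurs in E. So an E-step is inside the redex, is disjoint from it, or moves it intact within the instance of a variable. By linearity, ($*$) holds in each case. ∎

**Lemma 3.4.** *$R(c_0)$ is E-confluent over $\Sigma$ iff the machine runs forever from $c_0$.*

*Proof.* Suppose the machine stops after $k$ steps, in configuration $c_k$. Put $t=\mathsf{tick}^{k+1}(w_0)$, so that $\pi\cdot t\approx t$. The term $P([\bar a]t,[\bar a]t)$ rewrites to $\mathsf{ok}$ by (R1). By (R2) and (R3), it also reduces to $Q([\bar a]\mathsf{tick}(w_0),c_k)$. This term is normal, because no transition applies, the binders are not vacuous, and the symbol below them is $\mathsf{tick}$. So confluence fails.

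Now suppose the machine runs forever. By ($*$), rewriting descends to classes. By Newman's Lemma, it suffices to join any two steps from one term modulo $\approx$. Steps at disjoint positions commute. Otherwise we may assume that the first step is at the root. By ($*$) and a renaming of atoms, we may also assume that the term is literally $l\theta$, for the displayed rule $l\to r$ used in that step.

Suppose the second step lies within the instance of a suspension of $l$. Perform the same step in all instances of that variable. The freshness conditions persist by (U), so both reducts reach the same instance of $r$.

Otherwise, the second step is at a position of $l$ labelled $P$ or $Q$. There are three cases.

- *The position is below the root.* Then $l$ comes from (R6) with $f\in\{P,Q\}$. The inner reduct has root $\mathsf{ok}$ or $Q$, so (R6) still yields $\mathsf{ok}$.
- *It is the root, labelled $Q$.* If neither step uses (R3), both give $\mathsf{ok}$. Two (R3)-steps give equivalent results, by determinism. Rule (R3) does not overlap (R5) or (R6). If (R3) and (R4) both apply, the binders are vacuous, so (R4) also applies after (R3).
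- *It is the root, labelled $P$.* Two steps by the same rule give equivalent results. If (R1) and (R2) both apply, the reducts are $\mathsf{ok}$ and, up to renaming, $Q([\bar a]t,c_0)$ with $t\approx\pi\cdot t$. Write $t\equiv\mathsf{tick}^k(t')$ with $k$ maximal. The machine does not stop, so (R3) leads to $Q([\bar a]t',c_k)$. If $t'$ is an abstraction or an application, (R5) or (R6) gives $\mathsf{ok}$. Otherwise (R4) gives $\mathsf{ok}$, by Lemma 3.1. ∎

**Theorem 3.5.** *Let E be linear, with finite classes, and not rigid. There is a finite signature $\Sigma$ such that:*

1. *nominal E-unification over $\Sigma$ is not finitary;*
2. *E-confluence over $\Sigma$ is $\Pi^0_1$-hard, and hence undecidable, for closed, E-terminating, E-coherent systems;*
3. *some closed E-terminating system is Church–Rosser over $\Sigma$ but not over $\Sigma\cup\{h\}$, where $h$ is a new unary symbol.*

*Proof.* Item (1) is Proposition 3.2. Item (2) follows from Lemmas 3.3 and 3.4. For (3), take a non-halting $c_0$. The term $P([\bar a]h(w_0),[\bar a]h(w_0))$ has the two normal forms $\mathsf{ok}$ and $Q([\bar a]h(w_0),c_0)$. ∎

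*Remark 3.6.* The proof does not use saturation, so it also applies to rewriting in a fixed finite context, as in [3]. By ($*$), it applies to confluence of $\to_{R/E}$ as well. Lemma 2.4 gives a matching $\Pi^0_1$ upper bound in saturated contexts.

## 4 Nominal E-unification for Rigid Theories

Call E *tame* if it is a union of theories $E_1,\dots,E_k$ with disjoint signatures, where each *component* $E_i$ is either rigid and admissible, or is C or AC for one binary symbol. A rigid admissible theory is tame with one component.

We show that, for tame theories, only a bounded part of a solution is needed to satisfy a problem. For C and AC this is in substance the known finiteness of sets of constrained unifiers [2, 5]. We include short proofs of those cases because Section 5 needs them in this form.

### 4.1 Equivariant generalisation

Fix one component, and let $F(L)$ be its free algebra on a set $L$. A map $\chi:L\to L'$ induces a homomorphism $F(L)\to F(L')$, also written $\chi$.

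**Lemma 4.1.** *Let $u$ be a term in which the variables are $x_1,\dots,x_n$, each occurring once.*

1. *If $w\in F(L)$ and $\chi(w)=u(e'_1,\dots,e'_n)$ with $e'_j\in L'$, then $w=u(e_1,\dots,e_n)$ for some $e_j\in L$ with $\chi(e_j)=e'_j$.*
2. *If the component is rigid and $u(\bar e)=u(\bar e')$ in $F(L)$ for tuples $\bar e,\bar e'$ from $L$, then $\bar e=\bar e'$.*

*Proof.* (1) Whether a linear identity applies does not depend on the labels of the leaves. So a derivation that starts from the $\chi$-image of a term representing $w$ can be replayed on that term.

(2) Apply (1) to $w=u(\bar x)$ and $\chi(x_j)=e_j$. We get $u(\bar x)=u(\bar y)$ with $\chi(y_j)=e'_j$. By linearity, $\bar y$ is a permutation of $\bar x$. By rigidity, $\bar y=\bar x$. ∎

Put $T=F(L)$. For $v\in T$, write $\langle v\rangle$ for the corresponding generator of $F(T)$, and call it a *box* with *content* $v$. Let $\mathrm{ev}:F(T)\to T$ be the homomorphism with $\langle v\rangle\mapsto v$.

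**Lemma 4.2.** *Let a finite group $G$ act on $L$, and let $W\subseteq T$ be finite and $G$-invariant. There is a $G$-equivariant map $m:W\to F(T)$ such that:*

1. *$\mathrm{ev}(m(w))=w$;*
2. *$m(f(w_1,\dots,w_n))=f(m(w_1),\dots,m(w_n))$ whenever all $w_j$ and $f(\bar w)$ lie in $W$;*
3. *each $m(w)$ is represented by a term whose size is bounded computably in $|W|$ and $|G|$.*

*Proof.* **Rigid case.** Let $\varepsilon:T\to F(\{\bullet\})$ identify all generators. Take a variable $x_{Gw}$ for each orbit of $W$. For each situation described in (2), take the equation
$$x_{Gf(\bar w)}=f(x_{Gw_1},\dots,x_{Gw_n}).$$
Since $\varepsilon$ is $G$-invariant, $x_{Gw}\mapsto\varepsilon(w)$ is a unifier of this system, with $\bullet$ read as a variable. So some $\sigma$ in the computed complete set and some $\rho$ satisfy $x_{Gw}\sigma\rho=\varepsilon(w)$ for all $w\in W$. Let $\mathcal Y$ be the set of variables of the terms $x_{Gw}\sigma$, and put
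$$J=\{(y,v)\in\mathcal Y\times T:\ y\rho=\varepsilon(v)\}.$$
The group $G$ acts on the second coordinate of $J$.

We claim that for each $w\in W$ there is exactly one $q(w)\in F(J)$ with
$$\mathrm{pr}_1(q(w))=x_{Gw}\sigma,\qquad \mathrm{ev}(\mathrm{pr}_2(q(w)))=w.$$
This is an instance of the cartesianness of the monad of a rigid theory [18], and we prove it directly. Write $x_{Gw}\sigma=u(y_1,\dots,y_n)$ and $y_j\rho=u_j(\bullet,\dots,\bullet)$, where $u$ and all $u_j$ are linear. By Lemma 4.1, there are unique tuples $\bar e_j$ from $L$ with
$$w=u(u_1(\bar e_1),\dots,u_n(\bar e_n)).$$
Then $u\big((y_1,u_1(\bar e_1)),\dots,(y_n,u_n(\bar e_n))\big)$ has the two properties. Conversely, by Lemma 4.1(1), any element with these properties has the form $u((y_1,v_1),\dots,(y_n,v_n))$, with $v_j=u_j(\bar e'_j)$. Uniqueness of the tuples gives $\bar e'_j=\bar e_j$. This proves the claim.

Now $g\cdot q(w)$ has the properties that define $q(g\cdot w)$. Since $\sigma$ is a unifier, $f(q(w_1),\dots,q(w_n))$ has those that define $q(f(\bar w))$. So $m=\mathrm{pr}_2\circ q$ is equivariant and satisfies (1) and (2). It satisfies (3) because $m(w)$ has the shape of $x_{Gw}\sigma$, and only finitely many systems arise for a given $|W|$.

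**Case C.** If $w=w_1\oplus w_2$ with $w_1,w_2\in W$, put $m(w)=m(w_1)\oplus m(w_2)$. Otherwise put $m(w)=\langle w\rangle$. The unordered pair of arguments is determined by $w$, so $m$ is well defined and equivariant. The recursion has depth at most $|W|$.

**Case AC.** The elements of $T$ are the nonempty finite multisets over $L$. Let $M$ be the monoid of all $v\in\mathbb N^W$ such that $v(w_1+w_2)=v(w_1)+v(w_2)$ whenever the three arguments lie in $W$. The group acts on $M$ by $(gv)(w)=v(g^{-1}w)$. For $e\in L$, let $v_e(w)$ be the multiplicity of $e$ in $w$. Then $v_e\in M$ and $v_{ge}=gv_e$.

For $H\le G$, the $H$-fixed elements of $M$ are the solutions in natural numbers of a homogeneous linear system. So they have a finite computable generating set $B_H$. Choose one element $e$ in each orbit of $L$ with $v_e\ne0$. Let $H_e$ be its stabiliser, and write $v_e=\sum_{b\in B_{H_e}}n_{e,b}\,b$. Define
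$$z_{H,b}=\sum_{e:\,H_e=H}n_{e,b}\,e,\qquad 
m(w)=\sum_{H,b}\ \sum_{gH\in G/H}(gb)(w)\,\langle g z_{H,b}\rangle,$$
omitting the pairs $(H,b)$ for which $z_{H,b}$ is empty. Both $b$ and $z_{H,b}$ are fixed by $H$, so $m$ is well defined and equivariant. Evaluation gives
$$\sum_e\ \sum_{gH_e\in G/H_e}v_{ge}(w)\,ge=w.$$
So $m(w)$ is nonempty and (1) holds. Item (2) holds because $gb\in M$. For given $|W|$ and $|G|$, there are finitely many possibilities for $M$ and the action, which gives (3). ∎

### 4.2 Frames and complete sets of unifiers

Let $A$ be a finite set containing all atoms of a problem $Pr$, including those moved by its permutations. From now on, $G$ is the group of all permutations of $A$.

**Definition 4.3.** A *frame* is an expression built from atoms of $A$, abstractions over atoms of $A$, symbols of $Pr$ and E, and boxes $\langle w\rangle$, where $w$ is a class. A box has size 1.

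A *filling* is a $G$-equivariant map $\varphi$ from classes to classes such that $a\#w$ implies $a\#\varphi(w)$ for all $a\in A$. Its target may have a different context and signature. For a frame $p$, we write $p^\varphi$ for the result of replacing each box $\langle w\rangle$ by a term of $\varphi(w)$.

It is enough to give a filling on a $G$-invariant set, since all other classes can be sent to $[a]a$.

**Lemma 4.4.** *Let E be tame. From $Pr$ and $A$ one can compute a bound with the following property. For every solution $(\Delta,\theta)$, over any signature, there are frames $p_X$ within this size bound, one for each variable of $Pr$, such that:*

1. *$p_X^{id}\approx X\theta$;*
2. *for every filling $\varphi$, the substitution $\theta_\varphi:X\mapsto p_X^\varphi$ solves $Pr$ in the target context of $\varphi$.*

*Proof.* Let $W$ consist of the classes of the terms $g\cdot(t\theta)$, where $g\in G$ and $t$ is a subterm or a variable of $Pr$. Its cardinality is bounded independently of $\theta$. By Lemma 2.2(3), Lemma 4.2 applies to each component $E_i$ and gives a map $m_i$ on $W$.

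Given $\varphi$, define $\mu(w)$ for every class $w$, by recursion on $|w|$.

- If $w$ is an atom of $A$, then $\mu(w)=w$.
- If $w=[a]w'$ with $a\in A$ and $w,w'\in W$, then $\mu(w)=[a]\mu(w')$.
- If $w=f(w_1,\dots,w_n)$, where $f\notin\Sigma_E$ occurs in $Pr$ and $w,w_1,\dots,w_n\in W$, then $\mu(w)=f(\mu(w_1),\dots,\mu(w_n))$.
- If $w\in W$ has its root in $\Sigma_{E_i}$, then $\mu(w)=\nu_i(m_i(w))$. Here $\nu_i$ is the homomorphism that sends $\langle v\rangle$ to $\mu(v)$ if $v\in L_i$, and to $\varphi(v)$ otherwise.
- In all other cases, $\mu(w)=\varphi(w)$.

In the fourth clause, each $v\in L_i$ that occurs is a proper subterm of a representative of $w$. So the recursion is well founded.

A simultaneous induction shows that $\mu$ is well defined, is equivariant, and preserves freshness of atoms of $A$. The only ambiguity is in the second clause. If $[a]w'=[b]w''$ with $a\ne b$, then $w'=(a\ b)\cdot w''$ and $a\#w''$. The induction hypothesis transfers both facts to the images, so $[a]\mu(w')=[b]\mu(w'')$. Equivariance follows from that of $m_i$ and $\varphi$. For freshness in the fourth clause, an atom fresh for $w$ is fresh for the content of every box of $m_i(w)$.

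The case distinction does not depend on $\varphi$. Unfolding it at $X\theta$ gives a frame $p_X$ such that $p_X^\varphi$ lies in $\mu(X\theta)$ for every $\varphi$. A chain of recursive calls passes through distinct elements of $W$, and each call contributes a bounded number of symbols. This gives the size bound. If $\varphi=id$, then $\mu=id$, which gives (1).

For $w\in W\cap L_i$ we have $m_i(w)=\langle w\rangle$, since any other term evaluates to a class different from $w$. Hence $\mu=\nu_i\circ m_i$ on all of $W$. By Lemma 4.2(2), $\mu$ therefore commutes with the symbols of E within $W$. By induction, $t\theta_\varphi$ lies in $\mu(t\theta)$ for every subterm $t$ of $Pr$, where suspensions are handled by equivariance. As $\mu$ is a function on classes and preserves freshness, (2) follows. ∎

Boxes cannot always be filled with variables, because their contents may have symmetries. The next lemma limits these symmetries. The *summands* of a term with a C-symbol at its root are its two arguments. For an AC-symbol, they are the arguments after flattening. The *width* of a term is the largest number of summands of a subterm, or 1 if the term has no C- or AC-symbol.

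**Lemma 4.5.** *Let E be tame, and let $t$ have width at most $d$. Let $K$ be a finite group of permutations with no proper subgroup of index at most $d$. If $K$ fixes the class of $t$, then $K$ fixes $\mathrm{supp}(t)$ pointwise.*

*In particular, if E is rigid and admissible, then $\pi\cdot t\approx t$ implies that $\pi$ fixes $\mathrm{supp}(t)$ pointwise.*

*Proof.* We use induction on the size of $t$. The claim is immediate for atoms and suspensions.

If the root is a symbol outside $\Sigma_E$, then $K$ fixes the class of each argument. If the root belongs to a rigid component $E_i$, write the class of $t$ as $u(\bar e)$, with $u$ linear and $\bar e$ in $L_i$. By Lemma 4.1(2), $K$ fixes each $e_j$. If the root is a C- or AC-symbol, then $K$ permutes the at most $d$ classes of summands. Their stabilisers have index at most $d$, so $K$ fixes each of them. In all three cases the induction hypothesis applies.

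If $t\equiv[a]t'$, choose an atom $b$ that is not mentioned in $t$ and not moved by $K$. We may assume $b\#X$ for all $X$, since this affects $\mathrm{supp}(t)$ only at $b$. Then $t\approx[b](a\ b)\cdot t'$, and $K$ fixes the class of $(a\ b)\cdot t'$. Apply the induction hypothesis to this term.

For the last statement, take $d=1$ and let $K$ be generated by $\pi$. ∎

**Theorem 4.6.** *If E is rigid and admissible, then a finite complete set of solutions of any nominal E-unification problem can be computed.*

*Proof.* Let $(\Delta,\theta)$ be a solution, with frames given by Lemma 4.4. Choose a representative $w$ of each $G$-orbit of box contents, and a new variable $Y_w$ for it. Put
$$\nabla=\{a\#Y_w:\ a\in A,\ \Delta\vdash a\#w\},\qquad \varphi(g\cdot w)=g\cdot Y_w .$$
If $g\in G$ fixes $w$, then by Lemma 4.5 it moves only atoms fresh for $w$. Hence $\nabla\vdash g\cdot Y_w\approx Y_w$. So $\varphi$ is a well-defined filling, and $(\nabla,\theta_\varphi)$ is a solution. The substitution $Y_w\mapsto w$ shows that $(\Delta,\theta)$ is an instance of it.

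The terms of $\theta_\varphi$ have computably bounded size and use only symbols of $Pr$ and E. Both $\nabla$ and $\theta_\varphi$ mention only atoms of $A$. Up to renaming of variables, there are finitely many such pairs. Enumerate them and keep those that solve $Pr$. ∎

*Remark 4.7.* For rigid admissible E, narrowing with a given rule variant at a given position therefore needs only finitely many unifiers. For non-rigid admissible E, Proposition 3.2 shows that this already fails for rule (R1) and the term $P([\bar a]X,[\bar a]\pi\cdot X)$.

## 5 Deciding the Church–Rosser Property modulo E

In this section E is tame, $R$ is closed and E-terminating, and contexts are saturated. We show that if a bad term exists, then a small one exists.

### 5.1 Minimal bad terms

An *overlap* consists of the following data:

- a variant $\nabla\vdash l\to r$ of a rule, or an identity $l\approx r$ of E in either direction, with $\nabla=\emptyset$;
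- a decomposition $l\equiv C[l_0]$, where $l_0$ is not a suspension;
- a variant $\nabla_2\vdash l_2\to r_2$ of a rule, with new variables.

Put $r'=C[r_2]$. The *problem* of the overlap is $\nabla\cup\nabla_2\cup\{l_0\approx l_2,\ l\approx l\}$. The last equation only ensures that all variables occur in it. Every solution $\theta$ gives a step $l\theta\to r'\theta$. Up to renaming of atoms and variables, there are finitely many overlaps.

Let $\succ$ be the order on classes generated by $\to_{R/E}$ and by passing to a proper subterm of a representative. It is well founded. Indeed, steps in a subterm lift to the whole term, and passing to a proper subterm decreases $|\cdot|$.

If $s$ is a $\succ$-minimal bad term, then $N$ is defined below $s$, and it is constant along $\to_{R/E}$ there. For $s'\approx s$, put
$$V(s')=\{N(t): s'\to t\}.$$
We call $N(t)$ the *value* of the step $s'\to t$. The next lemma adapts the analysis of [13].

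**Lemma 5.1.** *Let $s$ be a minimal bad term. There are an overlap and a solution $\theta$ of its problem such that $l\theta\approx s$ and one of the following holds:*

- **(R)** *$l\to r$ is a rule and $N(r'\theta)\ne N(r\theta)$;*
- **(E)** *$l\approx r$ is an identity and $N(r'\theta)\notin V(r\theta)$.*

*These conditions persist when $\theta$ is replaced by an equivalent substitution.*

*Proof.* Let $s'\approx s$. Its immediate subterms are good. So every step below the root of $s'$ has the same value, namely the one obtained by normalising all immediate subterms and then the whole term. Replacing the immediate subterms by equivalent ones does not change that value. By Lemma 2.4(1), it does not change whether such a step exists either. Root steps depend only on the class. Therefore $V$ is invariant under $\alpha$-steps and under E-steps below the root. No side of an identity is a variable, so this also proves the last statement.

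Since $s$ is bad, either $V$ is not constant on its class, or $V$ is constant and has at least two elements. In the first case, some E-step at the root changes $V$. So there are an identity $l\approx r$ and a step $l\theta\to t$ with $l\theta\approx s$ and $N(t)\notin V(r\theta)$. In the second case, some value comes from a root step. So there are a rule instance $l\theta\to r\theta$ with $l\theta\approx s$ and a step $l\theta\to t$ with $N(t)\ne N(r\theta)$.

Suppose the step to $t$ lies within the instance of a suspension of $X$ in $l$. Let $\theta'$ be obtained from $\theta$ by making the corresponding step in $X\theta$. For an identity, linearity gives $r\theta\to r\theta'\approx t$. For a rule, (U) gives $\nabla\theta'$, so $t\to^*l\theta'\to r\theta'$ and $r\theta\to^*r\theta'$. Both contradict the choice of $t$. Hence the step is at a position of $l$ that is not a suspension, and it defines the required overlap. ∎

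### 5.2 Test terms

If E has a C- or AC-component, let $h$ be a unary symbol that occurs in neither $R$ nor E. Let $\Sigma_0$ consist of the symbols of $R$ and E, together with $h$ in that case.

**Lemma 5.2.** *Let $A$ be a finite set of atoms, with permutation group $G$. Let $w$ be a class all of whose terms are normal. Put $S=\mathrm{supp}(w)\cap A$, let $H$ be the stabiliser of $w$ in $G$, and let $Y$ be a variable with support $S$. There is a $\Sigma_0$-term $\hat w$ of size at most $4|G|$, whose only variable is $Y$ and which mentions only atoms of $A$, such that:*

1. *$\mathrm{supp}(\hat w)=S$;*
2. *a permutation fixes the class of $\hat w$ iff it agrees on $S$ with an element of $H$;*
3. *all terms equivalent to $\hat w$ are normal.*

*If E has no C- or AC-component, then $\hat w\equiv Y$. Otherwise $\hat w$ has root $h$.*

*Proof.* If E has no C- or AC-component, then $H$ fixes $S$ pointwise by Lemma 4.5, and $Y$ has the three properties.

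Otherwise, let $d$ be the width of a term of $w$. If $d\ge2$, let $+$ be a symbol that attains this width. Starting from $H$, pass to a proper subgroup of index at most $d$ for as long as possible. By Lemma 4.5, the last group fixes $S$ pointwise. Restrict all the groups to $S$ and delete repetitions. We obtain a chain
$$1=H_0<H_1<\dots<H_n=H|_S$$
with indices between $2$ and $d$. Define
$$u_0=h(Y),\qquad u_{j+1}=h(g_1\cdot u_j+\dots+g_k\cdot u_j),\qquad \hat w=u_n,$$
where $g_1,\dots,g_k$ represent the left cosets of $H_j$ in $H_{j+1}$.

By induction, $H_j$ fixes the class of $u_j$, and the leaves of $u_j$ are the pairwise inequivalent suspensions $g\cdot Y$ for $g\in H_j$. This gives (1), (2) and the size bound. It also shows that the summands of each sum are pairwise inequivalent.

For (3), suppose a left-hand side $l$ matches a subterm of a term equivalent to $\hat w$. Since $l$ is not a suspension and does not contain $h$, it is a sum of at least 2 and at most $d$ suspensions. Their variables are distinct, by (V) and the inequivalence of the summands. Now take a subterm of a term of $w$ that is a $+$-sum with $d$ summands. A variant of the rule whose atoms are fresh for this subterm matches it and satisfies the freshness conditions. This contradicts the assumption on $w$. ∎

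**Example 5.1.** Take $A=\{a,b\}$ and the terms $\mathsf{tick}^k(a\oplus b)$ from Section 3. For every $k$, the construction gives
$$h\big(h(Y)\oplus h((a\ b)\cdot Y)\big),\qquad \mathrm{supp}(Y)=\{a,b\}.$$
No rule can look through $h$, so this term behaves like a variable that is symmetric in $a$ and $b$.

**Theorem 5.3.** *Let E be tame, and let $R$ be closed and E-terminating. One can compute a finite set of $\Sigma_0$-terms in saturated contexts such that, for every $\Sigma\supseteq\Sigma_0$, the system $R$ is Church–Rosser over $\Sigma$ iff all these terms are good. In particular, the property is decidable for such $\Sigma$, and the answer is the same for all of them.*

*Proof.* Suppose there is a bad $\Sigma$-term, and let $s$ be a minimal one. Take the overlap and the solution $\theta$ from Lemma 5.1, and let $A$ be the set of all atoms of the overlap. Take frames from Lemma 4.4. By the last statement of Lemma 5.1, we may assume $\theta=\theta_{id}$.

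*Step 1: the contents of the boxes are normal.* Up to a permutation, each content is a proper subterm of $l\theta$ or of $C[l_2]\theta$. Both terms are equivalent to $s$, so each content is good. The map $w\mapsto N(w)$ is equivariant on the orbits of these contents and does not enlarge supports. So it is a filling. By Lemma 4.4, normalising inside the boxes gives a solution $\theta'$ with $X\theta\to^*X\theta'$ for all $X$.

Suppose some content is reducible. Then $s\succ l\theta'$. Since $r'\theta\to^*r'\theta'$ and $l\theta'\to r'\theta'$, we get $N(r'\theta)=N(l\theta')$. In case (R), the same argument gives $N(r\theta)=N(l\theta')$, a contradiction. In case (E), we have $r\theta\to^*r\theta'\approx l\theta'$. This reduction is nonempty, because $r\theta\approx s\succ l\theta'$. So $N(r'\theta)\in V(r\theta)$, again a contradiction. By Lemma 2.4(1), all terms in each content are therefore normal.

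*Step 2: a small instance of the overlap.* Choose a representative $w$ of each $G$-orbit of contents. Take $\hat w$ from Lemma 5.2, using a different variable for each $w$. By items (1) and (2) of that lemma, $\varphi(g\cdot w)=g\cdot\hat w$ is a filling. So $\theta_\varphi$ solves the problem of the overlap. We will show that $l\theta_\varphi$ is bad.

*Step 3: mapping reductions back.* Let $D$ be the finite set of atoms outside $A$ that lie in the support of some content. The terms $l\theta_\varphi$, $r\theta_\varphi$ and $r'\theta_\varphi$ mention only atoms of $A$, and their variables have supports in $A$. A bijection from all atoms onto the atoms outside $D$, fixing $A$, carries derivations to derivations. So we may assume that derivations from these terms never mention an atom of $D$. In this step, all terms, permutations and rule variants avoid $D$.

A *block* is a term equivalent to some $\pi\cdot\hat w$. A term is *covered* if it is built from blocks and atoms by abstractions and by symbols of $R$ and E. This decomposition is unique, since blocks are suspensions or have root $h$. Let $\psi$ replace each block equivalent to $\pi\cdot\hat w$ by a term of $\pi\cdot w$.

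The result is well defined up to $\approx$. A permutation that fixes the class of $\hat w$ agrees on $\mathrm{supp}(w)\cap A$ with some $g\in G$ that fixes $w$. Both permutations fix $D$ pointwise. So they agree on $\mathrm{supp}(w)$, and the first also fixes $w$.

The map $\psi$ commutes with permutations that avoid $D$, and it preserves freshness of atoms outside $D$. An E-step on a covered term is either inside a block or moves blocks intact. By Lemma 2.2(1) and induction on the definition of $\approx_\alpha$, terms equivalent to covered terms are covered, and $\psi$ preserves $\approx$.

Now let $t$ be covered and $t\to t'$. The redex is not within a block, by Lemma 5.2(3). The rule does not contain $h$, so the matching substitution has covered values. Applying $\psi$ to these values gives a match at the same position of $\psi(t)$, and the freshness conditions still hold. So $t'$ is covered, and
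$$\psi(t)\to t''\approx\psi(t')\quad\text{for some }t''.\tag{$**$}$$
Finally, $\psi(X\theta_\varphi)\approx X\theta$ for all variables $X$ of the overlap.

*Step 4: $l\theta_\varphi$ is bad.* Suppose it is good. In case (R), its reducts $r\theta_\varphi$ and $r'\theta_\varphi$ have equivalent normal forms. By ($**$), $r\theta$ and $r'\theta$ are joinable by $\to_{R/E}$ modulo $\approx$. Hence $N(r\theta)=N(r'\theta)$, a contradiction.

In case (E), the term $r\theta_\varphi\approx l\theta_\varphi$ is reducible by Lemma 2.4(1), say $r\theta_\varphi\to t$. The terms $t$ and $r'\theta_\varphi$ have equivalent normal forms. By ($**$), $\psi(r\theta_\varphi)$ has a step with value $N(r'\theta)$. But $\psi(r\theta_\varphi)$ is the instance of $r$ under a substitution equivalent to $\theta$. This contradicts Lemma 5.1.

*Conclusion.* There are finitely many overlaps up to renaming. So Lemmas 4.4 and 5.2 give a computable bound on the size of the bad $\Sigma_0$-term $l\theta_\varphi$. After renaming, its atoms and the supports of its variables lie in a fixed finite set that can be computed from $R$. Take all terms in context that satisfy these bounds, up to renaming of variables. If all are good, there is no bad $\Sigma$-term. If one is bad, it is itself a bad $\Sigma$-term. Lemma 2.4 completes the proof. ∎

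Combining the two directions gives the main result.

**Theorem 5.4 (Rigidity Dichotomy).** *For an admissible theory E, the following are equivalent.*

1. *E is rigid.*
2. *Nominal E-unification is finitary over every finite signature.*
3. *Over every finite signature, it is decidable whether a given closed E-terminating system is Church–Rosser.*
4. *The Church–Rosser property of closed E-terminating systems is preserved when symbols are added to the signature.*

*When these conditions hold, finite complete sets of nominal E-unifiers are computable.*

*Proof.* Suppose E is rigid. Theorem 4.6 gives (2) and the last statement. In this case $\Sigma_0$ contains only the symbols of $R$ and E, so Theorem 5.3 gives (3) and (4). If E is not rigid, Theorem 3.5 refutes (2), (3) and (4). ∎

**Corollary 5.5.** *Let E be C or AC. Given a finite signature $\Sigma$ and a closed E-terminating system $R$, it is undecidable whether $R$ is Church–Rosser over $\Sigma$. The problem is decidable when $\Sigma$ contains a unary symbol that does not occur in $R$.*

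## 6 Conclusion and Future Work

Among admissible theories, rigidity is exactly the condition under which finitary unification and the Church–Rosser test pass from first-order terms to nominal terms. For C and AC, no representation of unifiers can give a decision procedure for the confluence hypothesis of the nominal Lifting Theorem over arbitrary fixed signatures. Theorem 5.3 does decide whether a closed E-terminating system is Church–Rosser over all extensions of its signature, and this stronger property suffices for narrowing.

Several questions remain open. We do not know whether an unused symbol restores decidability for every non-rigid admissible theory, because our proof of Lemma 4.2 for AC uses its additive structure. Associativity alone, non-linear identities and identities with binders lie outside the dichotomy. Finally, our algorithms enumerate terms up to a computable bound, and an implementation would need rule-based versions.
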